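# Transparent Sortition Below the Discrepancy Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

A citizens' assembly of size $k$ can be selected in public view by listing $m$ quota-satisfying panels and drawing one uniformly. Flanigan, Kehne and Procaccia showed that such a lottery can reproduce any realizable selection probabilities to within $k/m$, and that error $\Omega(\sqrt k/m)$ is sometimes unavoidable. The recent proof of the Komlós conjecture closes this gap at $\Theta(\sqrt k/m)$. We show that this barrier can be broken when the quotas leave room to spare. For a pool of $n$ people with $s$ features, if some fractional panel clears every quota by $\sigma$ seats, then the error is $O(1+\sqrt{sn/\sigma})/m$, and every listed panel still satisfies all quotas. A lower bound with constantly many features matches this rate. For the Maximin objective, a margin of order $\sqrt k$ already reduces the loss to $O(1/m)$ under mild conditions. For Nash Welfare we need no margin, and we determine the worst-case loss to be $\Theta(k/(m\log k))$.

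## 1 Introduction

A *citizens' assembly* is a panel of $k$ people, chosen at random from a pool of $n$ volunteers subject to demographic quotas. Modern selection algorithms compute a distribution over panels that makes the volunteers' chances as equal as the quotas allow [7]. To make the draw observable, Flanigan, Kehne and Procaccia [9] replace this distribution by a *uniform lottery*: a published list of $m$ panels, one of which is drawn by physical means.

Their central result is that the list can be chosen so that no selection probability moves by more than $k/m$. When people with identical features have identical probabilities, they also obtain $O(\sqrt{|\mathcal C|\log|\mathcal C|}/m)$, where $\mathcal C$ is the set of feature vectors in the pool. Their lower bound is $\Omega(\sqrt k/m)$. Later work has combined uniform lotteries with robustness to manipulation [1] and with maximum-entropy sampling [4].

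The strongest bounds now available come from discrepancy theory. Building a uniform lottery is an approximate Carathéodory problem, and such problems reduce to vector balancing [3, 16]. In 2026, Guo, Fang and Lu proved the Komlós conjecture [10] and gave a polynomial-time algorithm [11]; see also [13]. The bounds $O(\sqrt k/m)$ and $O(\sqrt{|\mathcal C|}/m)$ follow by standard arguments, and we treat them as known.

No better bound in terms of $k$ alone is possible. However, the hard instances of [9] use exponentially many features to forbid almost every panel, whereas organizers use a few features and often allow each group a range of seats. We therefore ask:

> *How much flexibility in the quotas does a uniform lottery need in order to beat the bounds of discrepancy theory?*

**Results and Contributions.** Section 2 defines the *margin* $\sigma$ of an instance, the number of seats by which a single fractional panel can clear all quotas. The table lists the bounds in units of $1/m$, with $s$ the number of features.

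| | Bound of [9] | With the Komlós theorem | This paper |
|---|---|---|---|
| Change in any probability | $k$ | $O(\sqrt k)$ | $O(1+\sqrt{sn/\sigma})$ |
| Maximin loss | $k$ | $O(\sqrt k)$ | $O(1+\sqrt{sk/\sigma})$ |
| Nash Welfare loss | $O(k^2)$ | $O(k^{3/2})$ | $\Theta(k/\log k)$, with no margin |

In Section 3 we prove our main theorem, a sharper form of the first row, and show that it is tight for constantly many features. For pools whose features are not nearly collinear and probabilities that are not extreme, it gives error $O(s/m)$ from a margin of only $O(\sqrt s)$ seats, independently of $k$ and $|\mathcal C|$. In Section 4 we prove the other two rows, along with a second Maximin bound that is stronger for large margins.

## 2 Model

**Panel Selection Problem.** The pool is $N=[n]$. Each of $s\ge1$ features partitions $N$ into *groups*, one per value. There are $d$ groups in total, and $A\in\{0,1\}^{d\times n}$ is their incidence matrix, so each column $A_i$ has $s$ ones. The *feasible panels* are
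$$\mathcal K=\{P\subseteq N: |P|=k,\ l\le A\mathbf 1_P\le u\}.$$
A group may lack a lower quota, an upper quota, or both. Inequalities that refer to absent quotas are omitted throughout. A vacuous quota, such as a lower quota of zero, may be treated as absent.

**Uniform Lotteries.** Let $M$ be the matrix with columns $\mathbf 1_P$ for $P\in\mathcal K$. A distribution $p$ on $\mathcal K$ has *marginals* $\pi=Mp$, and such vectors $\pi$ are *realizable*. A *uniform lottery* $\bar p$ is the uniform distribution on a list of $m$ feasible panels, with repetitions allowed. Its marginals are $\bar\pi$, and its *marginal discrepancy* is $\|\pi-\bar\pi\|_\infty$. All our upper bounds hold for every $m\ge1$.

**Fairness Objectives.** We use $\mathrm{Maximin}(p)=\min_i\pi_i$ and $\mathrm{NW}(p)=(\prod_i\pi_i)^{1/n}$. Both are at most $k/n$.

**Margin.** A *fractional panel* is a vector $z\in[0,1]^n$ with $\sum_i z_i=k$. It has *margin* $\sigma$ if
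$$l+\sigma\mathbf 1\le Az\le u-\sigma\mathbf 1 .$$
An instance has margin $\sigma$ if some fractional panel does, which can be tested by linear programming. For example, this holds if the quotas allow $\pm\sigma$ seats around targets that the pool can meet fractionally. We never assume that $\pi$ itself has positive margin.

## 3 Theoretical Bounds on Marginal Discrepancy

We first record what vector balancing gives, then go below it, and finally prove a matching lower bound. Full proofs are in Appendix A.

### 3.1 Worst-Case Upper Bounds

**Theorem 3.1** (Guo, Fang and Lu [10]). *Any finitely many vectors $v_j$ with $\|v_j\|_2\le1$ admit signs $\chi_j\in\{\pm1\}$ with $\|\sum_j\chi_jv_j\|_\infty<3\sqrt{2\pi}<8$.*

Bit-by-bit rounding [14], with coordinates paired to preserve their sum [5], gives the following standard consequence.

**Lemma 3.2.** *Let $\|v_j\|_2\le\rho$ for all $j$, and let $x\ge0$ have an integer sum. There are $\bar x_j\in\{\lfloor x_j\rfloor,\lceil x_j\rceil\}$ with the same sum such that $\|\sum_j(x_j-\bar x_j)v_j\|_\infty\le16\rho$.*

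Taking $x=mp$ and $v_P=\mathbf 1_P$ yields
$$\|\pi-\bar\pi\|_\infty\le16\sqrt k/m.\tag{3.1}$$
Using the lemma in the Type LP of [9], with each row divided by the number of people of that type, similarly gives $O(\sqrt{|\mathcal C|}/m)$.

### 3.2 Beyond-Worst-Case Upper Bounds

**Theorem 3.3 (main theorem).** *Let $\pi$ be realizable, let $z$ be a fractional panel with margin $\sigma\ge96\sqrt s$, and let $\delta=\|z-\pi\|_\infty$. There is a uniform lottery with*
$$\|\pi-\bar\pi\|_\infty=\frac1m\cdot O\left(1+\sqrt{\frac{sn\delta}{\sigma}}\right).$$
*Moreover, in any instance with margin $\sigma>0$, every realizable $\pi$ admits marginal discrepancy $O(1+\sqrt{sn/\sigma})/m$.*

If the entries of $\pi$ and $z$ are $O(k/n)$, the first bound is $O(1+\sqrt{sk/\sigma})/m$. For fixed $s$ and a margin proportional to $k$, this is $O(1/m)$.

The proof follows the absorption principle from combinatorics [17]: set aside a small reserve that can later take up the error. Our reserve is a fractional collection of panels, and we repair it by editing individuals' seats directly.

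There are two obstacles. First, a person who is almost never or almost always in the reserve cannot absorb error. We choose the reserve greedily so that these people receive little error to begin with. Second, editing seats disturbs the quotas. We control this with a regularized projection, applied before rounding. The resulting trade-off holds in every instance.

**Lemma 3.4 (absorption).** *Let $\Delta\ge128$, and let $x\in\mathbb R_+^{\mathcal K}$ have an integer sum. Put $t_{\max}=1+2^{16}n/\Delta$ and $V=2^{16}sn/\Delta$. There are an integer $0\le t\le t_{\max}$, a vector $\bar x\in\mathbb Z_+^{\mathcal K}$ with $\|\bar x\|_1=\|x\|_1-t$, and a vector $Y\in[0,t]^n$ with $\sum_iY_i=tk$, such that*
$$\|Mx-M\bar x-Y\|_\infty\le\Delta,\qquad tl-V\mathbf 1\le AY\le tu+V\mathbf 1 .$$

A few copies of $z$ then pay for the violation $V$. The repaired reserve is cut into new panels by recursive splitting, as in multicolor discrepancy [6]. (Discrepancy was also used to form panels from marginals in [8].) From now on, write $\beta=48\sqrt s$.

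**Lemma 3.5 (packing).** *If a fractional panel $z$ has margin $\beta$, then for every integer $T\ge1$ there is a list of $T$ feasible panels on which each $i$ appears $\lfloor Tz_i\rfloor$ or $\lceil Tz_i\rceil$ times.*

The factor $\delta$ in Theorem 3.3 makes even narrow quota ranges useful. Let $\bar A=\frac1n\sum_iA_i$, and let $\Sigma=\frac1n\sum_i(A_i-\bar A)(A_i-\bar A)^\top$ be the covariance matrix of the pool. It acts on the subspace $\mathcal U\subseteq\mathbb R^d$ of vectors that sum to zero within each feature.

**Corollary 3.6.** *Suppose that the instance has margin $96\sqrt s$, each feature has at most $\omega$ values, and the least eigenvalue of $\Sigma$ on $\mathcal U$ is $\kappa>0$. Put $\alpha=288\,\omega s^{3/2}/(\kappa n)$. Every realizable $\pi\in[\alpha,1-\alpha]^n$ admits marginal discrepancy $O(1+s\sqrt{\omega/\kappa})/m$.*

For constant $\omega$ and $\kappa$, this bound is linear in the number of features, whereas $\sqrt{|\mathcal C|}$ can be exponential. The condition on $\pi$ is mild for large $k$, since $\alpha=O(s^{3/2}/n)$ and the average marginal is $k/n$.

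### 3.3 Lower Bounds

**Theorem 3.7.** *Fix an integer $h\ge1$. Let $b\ge2$ be even, let $q\in[b]$, and put $\sigma=q^h$. There is an instance with $O(1)$ features, margin $\sigma$ and $n=2k=\Theta(b^2\sigma)$ with the following property. For every $m\ge b^2\sigma/2$, there is a realizable $\pi$ such that all uniform lotteries satisfy*
$$\|\pi-\bar\pi\|_\infty=\Omega\left(\frac{\sqrt{n/\sigma}}m\right).$$
*The implied constants depend only on $h$.*

Thus, for any fixed $\varepsilon>0$, Theorem 3.3 has the optimal rate throughout $1\le\sigma\le n^{1-\varepsilon}$, already with constantly many features. Its dependence on $\delta$ is optimal as well, because moving $z$ toward $\pi$ scales $\delta$ and $\sigma$ by the same factor. The case $\sigma=1$ recovers the lower bound of [9] with constantly many features in place of exponentially many.

## 4 Theoretical Bounds on Fairness Loss

Both objectives admit better bounds than marginal discrepancy alone implies. Full proofs are in Appendix B.

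### 4.1 Maximin

Without a margin, the Maximin loss can be $\Omega(\sqrt k/m)$ [9, Theorem 4.1]. With a margin, only downward changes in the marginals matter, and this removes the dependence on $n$.

**Theorem 4.1.** *In an instance with margin $\sigma>0$, every distribution $p$ admits a uniform lottery $\bar p$ for which $m\cdot(\mathrm{Maximin}(p)-\mathrm{Maximin}(\bar p))$ is at most*

*(a) $O(1+\sqrt{sk/\sigma})$, and*

*(b) $O(1+\sqrt s\,(\sqrt k+d)/\sigma)$, provided that $n\ge2k$.*

If every group has a lower quota, then $d\le sk/\sigma$. In that case (b) gives loss $O(1/m)$ as soon as $\sigma\ge s^{3/4}\sqrt k$. For fixed $s$, this margin has the order of the fluctuations in a simple random sample of size $k$.

### 4.2 Nash Welfare

The bound of [9, Theorem 4.2] is $k$ times a bound on marginal discrepancy, and it is never below order $k/m$. The next result improves on it with no assumption on the quotas.

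**Theorem 4.2.** *For $k\ge2$, every distribution $p$ admits a uniform lottery $\bar p$ with*
$$\mathrm{NW}(p)-\mathrm{NW}(\bar p)\le O\left(\frac{k}{m\log k}\right).$$
*For all $m\ge k\ge2$, there is an instance with one feature in which every uniform lottery falls short of the optimal Nash Welfare by $\Omega(k/(m\log k))$.*

The proof gives one dedicated panel to each person with a very small marginal and samples most other panels independently. If there are many such people, then $\mathrm{NW}(p)$ is small and little can be lost.

## 5 Discussion

The known bounds and ours are complementary. Inequality (3.1) is optimal when the quotas leave no room, and Theorem 3.3 determines how the worst-case error falls as room is added.

Given $p$ and $z$, the construction behind Theorem 3.3 consists of a greedy loop, linear algebra, and polynomially many calls to Theorem 3.1. With the algorithm of [11], and correspondingly larger constants, it runs on a real RAM in time polynomial in $m$ and the size of the input.

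Our results are asymptotic, and the constants are too large to improve the numerical guarantees for the assemblies studied in [9]. We have not determined the optimal dependence on $s$, nor whether Theorem 4.1 is tight.

## A Omitted Proofs from Section 3

### A.1 Rounding and Packing

*Proof of Lemma 3.2.* The polytope $\{x':\lfloor x\rfloor\le x'\le\lceil x\rceil,\ \sum_j x'_j=\sum_j x_j\}$ has integral vertices, so its dyadic points are dense in it. First move $x$ to such a point, incurring error at most $\rho/2$.

Suppose all entries are multiples of $2^{-b}$, where $b\ge1$. Since the sum is an integer, the odd multiples can be paired up. Apply Theorem 3.1 to the differences $v_j-v_{j'}$ of the pairs. Move the two entries of each pair by $2^{-b}$ in opposite directions, as the sign prescribes.

The point stays in the polytope, its entries become multiples of $2^{-b+1}$, and the error is at most $6\sqrt{2\pi}\rho\,2^{-b}$. The total error is at most $(6\sqrt{2\pi}+\frac12)\rho\le16\rho$. ∎

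*Proof of Lemma 3.5.* We repeatedly apply Lemma 3.2 to the columns of $A$, which have norm $\sqrt s$. First round $Tz$ to an integer vector, which labels the root of a tree.

A node of size $T'$ carries a vector $Y\in\{0,\dots,T'\}^n$ with sum $T'k$. If $T'\ge2$, give it children of sizes $T_1=\lfloor T'/2\rfloor$ and $T_2=\lceil T'/2\rceil$. Round $T_1Y/T'$ to $Y_1$, and put $Y_2=Y-Y_1$. Then $Y_2$ is an entrywise rounding of $T_2Y/T'$ with the opposite error, so both children carry valid vectors.

The $T$ leaves are indicators of $k$-sets, and they sum to the root vector. At a node of size $T'$, the vector $AY/T'$ differs from that of the parent (or from $Az$, at the root) by at most $16\sqrt s/T'$ in each entry. From a leaf upward, the sizes are at least $1,2,3,5,9,\dots$, and these reciprocals sum to less than $3$. Each leaf $P$ therefore satisfies $\|A\mathbf 1_P-Az\|_\infty\le\beta$ and is feasible. ∎

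### A.2 Absorption

*Proof of Lemma 3.4.* Let $\epsilon=1/128$.

**Step 1: choosing the reserve.** For $0\le w\le x$, define
$$y_i=\sum_{P\ni i}w_P,\qquad y_i'=\sum_{P\not\ni i}w_P,\qquad S(P)=\sum_{i\in P}\frac1{(\Delta+y_i)^2}+\sum_{i\notin P}\frac1{(\Delta+y'_i)^2}.$$
Start from $w=0$. While some $P$ has $w_P<x_P$ and $S(P)>\epsilon^2$, increase $w_P$ by $\alpha=\min\{1,x_P-w_P\}$. Each iteration exhausts a panel or adds one unit of weight, so the loop ends.

The positive potential $\sum_i[(\Delta+y_i)^{-1}+(\Delta+y'_i)^{-1}]$ starts at $2n/\Delta$. Since $\alpha\le\Delta$, an iteration lowers it by at least $\alpha S(P)/2\ge\alpha\epsilon^2/2$. Hence the loop ends with $\|w\|_1\le4n/(\epsilon^2\Delta)$.

Now increase $w$ further, keeping $w\le x$, until $t=\|w\|_1$ is an integer. This is possible because $\|x\|_1$ is an integer, and it can only lower the scores. Thus $t\le t_{\max}$, and every $P$ in the support of $x-w$ has $S(P)\le\epsilon^2$. Below, $P$ ranges over this support.

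Let $h_i=\min\{y_i,y_i'\}$, the distance from $y_i$ to the ends of $[0,t]$. Put $c_i=0$ if $y_i\le y'_i$ and $c_i=1$ otherwise, and set $v^P=\mathbf 1_P-c$. Let $\Gamma$ be the diagonal matrix with entries
$$g_i=\min\{\Delta+h_i,\ \sqrt n/\epsilon\}.$$
Whenever $v^P_i\neq0$, the term of $i$ in $S(P)$ equals $(\Delta+h_i)^{-2}$. Therefore
$$\|\Gamma^{-1}v^P\|_2^2\le S(P)+\epsilon^2\le2\epsilon^2.\tag{A.1}$$

**Step 2: projecting.** Let $H=\{i:h_i\ge\Delta\}$. Form $B$ by appending an all-ones row to $A$ and then zeroing all columns outside $H$. Put $\eta=(s+1)n/(\epsilon^2\Delta)$ and
$$\lambda^P=(B\Gamma^2B^\top+\eta^2I)^{-1}Bv^P,\qquad a^P=v^P-\Gamma^2B^\top\lambda^P .$$
Then $Ba^P=\eta^2\lambda^P$. Expanding $\Gamma^{-1}v^P=\Gamma^{-1}a^P+\Gamma B^\top\lambda^P$ gives
$$\|\Gamma^{-1}v^P\|_2^2=\|\Gamma^{-1}a^P\|_2^2+2\eta^2\|\lambda^P\|_2^2+\|\Gamma B^\top\lambda^P\|_2^2.\tag{A.2}$$

**Step 3: rounding.** Write $\operatorname{avg}_H$ for the average of the coordinates in $H$, taken to be $0$ if $H$ is empty. By (A.1) and (A.2), the vectors
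$$\big(\Gamma^{-1}a^P,\ \eta\lambda^P,\ \epsilon\operatorname{avg}_Hv^P\big)$$
have norm at most $2\epsilon$. Apply Lemma 3.2 with these vectors to round $x-w$ to $\bar x$. The error in each coordinate is at most $32\epsilon=1/4$.

Let $\xi=x-w-\bar x$, and put $e=M\xi$, $a=\sum_P\xi_Pa^P$ and $\lambda=\sum_P\xi_P\lambda^P$. Since $\sum_P\xi_P=0$, we also have $e=\sum_P\xi_Pv^P$. The rounding guarantee reads
$$|a_i|\le\frac{\Delta+h_i}4,\qquad\|\lambda\|_\infty\le\frac1{4\eta},\qquad|\operatorname{avg}_He|\le32\le\frac\Delta4 .$$
Each column of $B$ has at most $s+1$ ones. From $e-a=\Gamma^2B^\top\lambda$ and $Ba=\eta^2\lambda$ we obtain
$$\|e-a\|_\infty\le\frac n{\epsilon^2}\cdot\frac{s+1}{4\eta}=\frac\Delta4,\qquad\|Ba\|_\infty\le\frac\eta4.\tag{A.3}$$
Consequently $\bar a=\operatorname{avg}_Ha$ satisfies $|\bar a|\le\Delta/2$. The last row of $B$ also gives $|H|\,|\bar a|\le\eta/4$.

**Step 4: absorbing.** Define $Y_i=y_i+a_i-\bar a$ for $i\in H$, and $Y_i=y_i$ otherwise. We check the required properties.

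- *Size.* We have $\sum_iY_i=\sum_iy_i=tk$.
- *Range.* For $i\in H$, both $|a_i|$ and $|\bar a|$ are at most $h_i/2$. Hence $Y\in[0,t]^n$.
- *Quotas.* Since $y=Mw$, we have $tl\le Ay\le tu$. Moreover, $\|A(Y-y)\|_\infty\le\|Ba\|_\infty+|H||\bar a|\le\eta/2\le V$.
- *Error.* We have $Mx-M\bar x-Y=y+e-Y$. For $i\in H$, this coordinate is $e_i-a_i+\bar a$, of magnitude at most $3\Delta/4$. For $i\notin H$, column $i$ of $B$ vanishes, so the coordinate is $e_i=a_i$, of magnitude at most $\Delta/2$. ∎

### A.3 The Upper Bounds

*Proof of Theorem 3.3.* We show that for every $\Delta\ge128$ there are an integer $0\le t_0\le m$ and a uniform lottery with
$$t_0=O\Big(1+\frac{sn}{\Delta\sigma}\Big),\qquad\|m\bar\pi-(m-t_0)\pi-t_0z\|_\infty\le\Delta+1.\tag{A.4}$$
Set $t_0=\min\{m,\lceil2(V+\beta t_{\max})/\sigma\rceil\}$. This has the stated order because $\sigma\ge2\beta$. If $t_0=m$, apply Lemma 3.5 to $z$ with $T=m$.

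Otherwise, apply Lemma 3.4 to $x=(m-t_0)p$, where $Mp=\pi$. The vector $(Y+t_0z)/(t+t_0)$ is a fractional panel with margin $(t_0\sigma-V)/(t+t_0)$. This margin is at least $\beta$, because $t_0\sigma/2\ge V+\beta t$ and $t_0\sigma/2\ge\beta t_0$. Lemma 3.5 turns the vector into $t+t_0$ feasible panels. Together with the $m-t_0-t$ panels of $\bar x$, they satisfy (A.4).

By (A.4), $m\|\pi-\bar\pi\|_\infty\le\Delta+1+t_0\delta$. Taking $\Delta=128+\sqrt{sn\delta/\sigma}$ proves the first claim. The second claim follows from $\delta\le1$ when $\sigma\ge96\sqrt s$, and from (3.1) otherwise. ∎

*Proof of Corollary 3.6.* Let $\sigma=96\sqrt s$. Clip each entry of $A\pi$ to its quota range, shrunk by $\sigma$ at both ends. Within a feature, this moves the entries by at most $\omega\sigma$ in total.

The shrunken ranges of each feature contain a vector with sum $k$, because the instance has margin $\sigma$. We can therefore restore the sum $k$, staying in these ranges, by a further total movement of at most $\omega\sigma$. The overall change $g$ lies in $\mathcal U$ and has $\|g\|_2\le2\omega\sigma\sqrt s$.

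Inverting $\Sigma$ on $\mathcal U$, put
$$z_i=\pi_i+\tfrac1n(A_i-\bar A)^\top\Sigma^{-1}g .$$
Then $\sum_iz_i=k$ and $Az=A\pi+g$. Since $\|A_i-\bar A\|_2\le\sqrt{2s}$, we have $\delta\le3\omega s\sigma/(\kappa n)=\alpha$. So $z$ is a fractional panel with margin $\sigma$, and Theorem 3.3 applies with $sn\delta/\sigma\le3\omega s^2/\kappa$. ∎

### A.4 The Lower Bound

*Proof of Theorem 3.7.* The lower bound of [9] adapts the Hadamard examples for the Beck–Fiala problem [2]. We need a matrix whose rounding error is spread over many rows, and which constantly many features can describe.

**Step 1: the matrix.** By Schechtman [18], there are absolute constants $C\in\mathbb N$ and $c>0$ such that, for every $b$, some $T\in\{\pm1\}^{Cb\times b}$ satisfies $\|Ty\|_1\ge cb\|y\|_2$ for all $y$. Let $J$ be the all-ones matrix, and stack $(J+T)/2$ on $(J-T)/2$. The resulting $0/1$ matrix $S$ has $D=2Cb$ rows, has $D/2$ ones per column, and satisfies $\|Sy\|_1\ge cb\|y\|_2$.

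As in [12], this property passes to tensor products. For a $b\times b$ matrix $Y$, with $\|\cdot\|_1$ taken entrywise, the triangle inequality gives
$$\|SYS^\top\|_1\ge cb\sum_\nu\|(YS^\top)_{\cdot\nu}\|_2\ge cb\Big(\sum_j\|(YS^\top)_{j\cdot}\|_1^2\Big)^{1/2}\ge c^2b^2\|Y\|_F .$$

Put $S^{(1)}=S^{(2)}=S$ and $S^{(3)}=\dots=S^{(h+2)}=I_q$, and let
$$R=\bigotimes_gS^{(g)}=S\otimes S\otimes I_\sigma .$$
This matrix has $D^2\sigma$ rows, $b^2\sigma$ columns, and $r=D^2/4$ ones per column. Summing over its $\sigma$ blocks gives
$$\|Ry\|_1\ge c^2b^3\sigma/2\qquad\text{whenever all }y_j\in\mathbb Z+\tfrac12 .\tag{A.5}$$

**Step 2: inequalities describing the columns of $R$.** We use the following nonnegative integer variables.

- For each row $a=(a_1,\dots,a_{h+2})$ of $R$, a variable $X_a\le1$.
- For each $g$, each column $j$ of $S^{(g)}$, and each $\nu$ from $0$ to the number of rows of $S^{(g)}$, a variable $w_{gj\nu}\le1$.
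- For each $g$ and each row $\nu\ge1$ of $S^{(g)}$, a separate family $U_i,U_i'\le2^i$ for $0\le i\le L_g$. Here $L_g=\lceil\log_2D\rceil$ for $g\le2$, and $L_g=\lceil\log_2r\rceil$ otherwise.

Impose the following inequalities, where a comma on the left abbreviates two inequalities:
$$\sum_jw_{gj0}\le1,\qquad w_{gj\nu}\le w_{gj,\nu-1},\qquad U_0,U'_0\le\sum_jS^{(g)}_{\nu j}w_{gj\nu},$$
$$U_{i+1},U_{i+1}'\le U_i+U'_i,\qquad\sum_{a:\,a_g=\nu}X_a\le U_{L_g},\qquad\sum_aX_a\le r,\qquad r\le\sum_aX_a .$$

In a solution, each $g$ has at most one index $j_g$ with $w_{gj_g0}=1$. If $X_a=1$, then for every $g$ this index exists and $S^{(g)}_{a_gj_g}=1$. Exactly $r$ rows $a$ have this property, so $X$ is the column $(j_g)_g$ of $R$.

Conversely, each column $(j_g)_g$ extends to a solution. Set $w_{gj\nu}=1$ exactly when $j=j_g$, and set $U_i=U'_i=2^iS^{(g)}_{\nu j_g}$.

Since $q\le\min\{b,\sigma\}$, there are $O(b^2)$ inequalities, and the upper bounds of the variables sum to $O(b^2\sigma)$.

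**Step 3: adding room.** Number these inequalities $\iota=1,2,\dots$. Introduce nonnegative integer variables $W_\iota,W'_\iota\le2\sigma$, add $W_\iota$ to the right side of inequality $\iota$, and impose
$$W_{\iota+1},W'_{\iota+1}\le W_\iota+W_\iota' .$$
If $W_1=W_1'=0$, then all the new variables vanish and we recover the system of Step 2. On the other hand, setting all of them to $2\sigma$ in a solution of Step 2 satisfies every inequality with room $2\sigma$.

Sort the inequalities into batches by their displayed form (treating primed and unprimed left sides separately) and by $g$. Split the batches of the three chains further by the parity of $\nu$, $i$ and $\iota$, respectively. There are $O(1)$ batches, and no two inequalities in a batch share a variable.

**Step 4: quotas.** Represent a variable with upper bound $\gamma$ by a class of $\gamma$ people. Its value is the number of them on the panel.

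Every inequality has the form $\Lambda\le\Lambda'+c_0$, where $\Lambda$ and $\Lambda'$ are sums of distinct variables and $c_0$ is an integer. Let $u_0$ be the sum of the upper bounds of the variables in $\Lambda'$. Add a new class $Z$ of size $u_0+\sigma$, and replace the inequality by the quotas
$$\Lambda+Z\le u_0+c_0,\qquad\Lambda'+Z\ge u_0 .$$
These quotas imply the inequality. Conversely, if the inequality holds, then $Z=u_0-\Lambda'$ satisfies them. If it holds with room $2\sigma$, then $Z=u_0-\Lambda'+\sigma$ clears both by $\sigma$.

Within a batch, the groups with upper quotas are disjoint, so they form the values of one feature. Everyone else receives an additional value that carries no quota. The groups with lower quotas form a second feature in the same way.

Let $k=\Theta(b^2\sigma)$ be the number of people introduced so far. Add $k$ more people, subject to no quota, so that any selection can be completed to size $k$. The instance has $O(1)$ features, $n=2k$, and margin $\sigma$.

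**Step 5: the marginals.** For each column of $R$, fix a corresponding feasible panel with all $W_\iota=W'_\iota=0$. Let $p$ give probability $1/(2m)$ to all but one of these panels, and the remaining probability to the last. Since $b$ is even, all $b^2\sigma$ of the numbers $mp_j$ lie in $\mathbb Z+\frac12$.

Consider any uniform lottery, and put $\Delta=m\|\pi-\bar\pi\|_\infty$. Members of the classes $W_\iota$ and $W'_\iota$ have $\pi_i=0$, so each of them is on at most $\Delta$ listed panels. Call a listed panel *exceptional* if $W_1+W'_1>0$. There are at most $4\sigma\Delta$ exceptional panels. By the inequality $\sum_aX_a\le r+W_\iota$, their $X$-vectors have total weight at most $4r\sigma\Delta+2\sigma\Delta$.

On every other listed panel, $X$ is a column of $R$. Let $N_j$ count the occurrences of column $j$ among these panels, and put $y_j=mp_j-N_j$. Summing the errors of the $D^2\sigma$ people who represent the variables $X_a$ gives
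$$\|Ry\|_1\le(D^2+4r+2)\,\sigma\Delta=O(b^2\sigma\Delta).$$
By (A.5), $\Delta=\Omega(b)=\Omega(\sqrt{n/\sigma})$. ∎

## B Omitted Proofs from Section 4

### B.1 Maximin

Part (b) needs a rounding that preserves several linear equations exactly. We obtain it from Theorem 3.1 using a regularized form of maximum-volume selection [15].

**Lemma B.1.** *Let $\|v_j\|_2\le\rho$, let $u_j\in\mathbb R^{d'}$ with $d'\ge1$, and let $x\ge0$. There are an integer vector $\bar x\ge0$ and a vector $w\ge0$ with $\|w\|_1\le513d'$ such that $\xi=x-\bar x-w$ satisfies $\sum_j\xi_ju_j=0$ and $\|\sum_j\xi_jv_j\|_\infty\le16\rho$.*

*Proof.* Scale so that $\rho=1$, and put $r=256d'$. We claim that any set of indices admits $\chi_j\in[-1,1]$, all but at most $r$ of them equal to $\pm1$, such that
$$\sum_j\chi_ju_j=0,\qquad\Big\|\sum_j\chi_jv_j\Big\|_\infty\le16.$$

If there are at most $r$ indices, take $\chi=0$. Otherwise, replace $\mathbb R^{d'}$ by the span of their vectors $u_j$. Put $\psi_j=(u_j,v_j/16)$, and let $\Pi$ be the projection onto the second block. Choose a set $R$ of $r$ indices that maximizes the determinant of
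$$G_R=\Pi+\sum_{i\in R}\psi_i\psi_i^\top .$$
The maximum is positive, since $R$ may be chosen so that its vectors $u_i$ span.

Fix $j\notin R$. Let $G=G_{R\cup\{j\}}$, and let $\ell_i=\psi_i^\top G^{-1}\psi_i$ for $i\in R\cup\{j\}$. Deleting $i$ multiplies $\det G$ by $1-\ell_i$, so $\ell_j$ is the least of these numbers. The second diagonal block of $G^{-1}$ dominates the inverse of the corresponding block of $G$, and hence dominates $I-\frac1{256}\sum_iv_iv_i^\top$. Therefore
$$\sum_i\ell_i=\operatorname{tr}(I-G^{-1}\Pi)\le d'+\frac{r+1}{256}.$$
It follows that $\ell_j\le1/128$, and so $\psi_j^\top G_R^{-1}\psi_j=\ell_j/(1-\ell_j)\le1/64$.

Put $\alpha^j_i=\psi_i^\top G_R^{-1}\psi_j$ for $i\in R$, and put $\zeta^j=\Pi G_R^{-1}\psi_j$. Then
$$\psi_j=\sum_{i\in R}\alpha^j_i\psi_i+\zeta^j,\qquad\|\alpha^j\|_2^2+\|\zeta^j\|_2^2=\psi_j^\top G_R^{-1}\psi_j\le\tfrac1{64}.$$
Theorem 3.1 gives signs with $\|\sum_{j\notin R}\chi_j(\alpha^j,\zeta^j)\|_\infty\le1$. Set $\chi_i=-\sum_{j\notin R}\chi_j\alpha_i^j$ for $i\in R$. The sum of $\chi_j\psi_j$ over all indices is then $\sum_{j\notin R}\chi_j\zeta^j$. Its first block vanishes and its entries have magnitude at most $1$, which proves the claim.

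Now round $x$ down to a dyadic vector, moving total weight at most $1$ into $w$. When all entries are multiples of $2^{-b}$ with $b\ge1$, apply the claim to the odd multiples. If $\chi_j=\pm1$, add $\chi_j2^{-b}$ to $x_j$. Otherwise, subtract $2^{-b}$ from $x_j$ and add $(1+\chi_j)2^{-b}$ to $w_j$.

This step changes $x+w$ by $2^{-b}\chi$, adds at most $2r\,2^{-b}$ to $\|w\|_1$, and leaves $x$ with nonnegative multiples of $2^{-b+1}$. Summing over $b$ proves the lemma. ∎

*Proof of Theorem 4.1.* If $\sigma<2\beta$, both bounds follow from (3.1). So let $z$ have margin $\sigma\ge2\beta$. Put $\mu=\mathrm{Maximin}(p)\le k/n$. We may assume $\mu>0$.

(a) By (A.4), $m\bar\pi_i\ge m\mu-t_0k/n-\Delta-1$ for all $i$. Take $\Delta=128+\sqrt{sk/\sigma}$.

(b) Here $\mu\le1/2$. Put
$$t_1=\lceil64\sqrt k/\mu\rceil,\qquad t_0=\min\big\{m,\ \lceil2\beta(t_1+513(d+2))/\sigma\rceil\big\}.$$
Since $t_0\mu=O(1+\sqrt s(\sqrt k+d)/\sigma)$, it suffices to achieve $m\bar\pi_i\ge(m-t_0)\mu-1$ for all $i$. If $m\le t_0+t_1$, then $((m-t_0)\pi+t_0z)/m$ has margin $t_0\sigma/m\ge\beta$, and Lemma 3.5 achieves this.

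Otherwise, let $H=\{i:\pi_i\le3/4\}$, and form $B$ from this set $H$ as in Appendix A.2. Apply Lemma B.1 to $x=(m-t_0-t_1)p$, with $v_P=\mathbf 1_P$ and $u_P=(B\mathbf 1_P,1)\in\mathbb R^{d+2}$. The last coordinate forces $t=\|w\|_1$ to be an integer.

The error $e=M\xi$ satisfies $\|e\|_\infty\le16\sqrt k$. Let $e^H$ be $e$ with its coordinates outside $H$ set to zero. Then $Ae^H=0$ and $\sum_ie^H_i=0$. By the choice of $t_1$, we also have $t_1\pi+e^H\in[0,t_1]^n$. With $T=t_0+t_1+t$, the vector
$$(t_0z+t_1\pi+e^H+Mw)/T$$
is therefore a fractional panel with margin $t_0\sigma/T\ge\beta$. Pack it into $T$ panels by Lemma 3.5, and add the $m-T$ panels of $\bar x$.

For $i\in H$ we get $m\bar\pi_i\ge(m-t_0)\pi_i-1$. For $i\notin H$, this bound drops by at most $16\sqrt k$, which is covered by $(m-t_0)(\pi_i-\mu)\ge t_1/4\ge16\sqrt k$. ∎

### B.2 Nash Welfare

*Proof of Theorem 4.2.* **Upper bound.** We may assume $\mathrm{NW}(p)>0$. Put $L=\ln k$ and $x_i=n\pi_i/k$. The $x_i$ average to $1$, so
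$$\mathrm{NW}(p)=\frac kn e^{-D},\qquad D=\frac1n\sum_i(x_i-1-\ln x_i),$$
and every summand is nonnegative.

Fix a constant $k_0$ such that $L\ge4$ and $L^2/\sqrt k\le1/2$ for all $k\ge k_0$. If $k\ge k_0$, call $i$ *rare* when $x_i\le k^{-1/2}$. Each rare person contributes at least $L/2-1\ge L/4$ to the sum, so at most $4Dn/L$ people are rare. If $k<k_0$, call everyone rare.

Let $b$ be the number of rare people plus $\lceil n/L\rceil$. In both cases $b=O((1+D)n/L)$, and hence $b\cdot\mathrm{NW}(p)=O(k/L)$. It therefore suffices to find a uniform lottery with
$$\mathrm{NW}(\bar p)\ge(1-5b/m)\,\mathrm{NW}(p).\tag{B.1}$$
This is trivial if $b>m/2$. So assume $b\le m/2$.

Draw $m'=m-b$ panels independently from $p$, and let $X_i$ count those that contain $i$. We use the binomial inequality $\mathbb E[1/(X_i+1)]\le1/(m'\pi_i)$, familiar from the analysis of Laplace's add-one estimator. It shows that the variables
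$$W=\frac1n\sum_i\frac{m'\pi_i}{X_i+1},\qquad Z=\sum_{i\text{ not rare}}\frac1{X_i+1}$$
satisfy $\mathbb EW\le1$ and $\mathbb EZ\le2n^2/(m\sqrt k)$.

Put $\theta=b/m\le1/2$. We have $\mathbb EZ\le n^2/(mL^2)\le\theta n/L$ when $k\ge k_0$, and $Z=0$ otherwise. In both cases $\Pr[Z>n/L]\le\theta$ and $\mathbb E[2Z/n]\le\theta$. Conditioning on the event $Z\le n/L$, we find an outcome with
$$Z\le\frac nL,\qquad W+\frac{2Z}n\le\frac{1+\theta}{1-\theta}\le1+4\theta.$$

At most $Z$ people who are not rare have $X_i=0$. For each of them, and for each rare person, add a feasible panel containing that person. This uses at most $b$ panels. Fill the rest of the list with arbitrary feasible panels.

A rare person now has $m\bar\pi_i\ge X_i+1$. Every other person has
$$\ln(m\bar\pi_i)\ge\ln\max\{X_i,1\}\ge\ln(X_i+1)-\frac2{X_i+1}.$$
Using $\ln y\le y-1$, we conclude that
$$\frac1n\sum_i\ln\frac{m'\pi_i}{m\bar\pi_i}\le W-1+\frac{2Z}n\le4\theta .$$
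Hence $\mathrm{NW}(\bar p)\ge(1-\theta)e^{-4\theta}\,\mathrm{NW}(p)$, which gives (B.1).

**Lower bound.** Let $q=\lceil1+\ln k\rceil$ and $n=q(m+1)$. Take one binary feature, and require exactly one panel member from a group of $m+1$ people. The other $n-m-1\ge k$ people share the remaining $k-1$ seats.

Any list of $m$ panels misses a member of the first group, so every uniform lottery has Nash Welfare $0$. Sampling uniformly within the two groups gives marginals of at least $1/n$ and $(k-1)/n$, respectively. The optimal Nash Welfare is therefore at least
$$\frac{(k-1)^{1-1/q}}n\ge\frac{k-1}{en}=\Omega\left(\frac k{m\log k}\right).\qquad∎$$
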